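\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\title[Greedy search for empirically optimal portfolios]{Greedy search for empirically optimal portfolios and the angles of the volatility simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the greedy doubly stochastic exponentiated gradient algorithm, proposed by Rokhlin for maximizing the empirical relative power utility. It performs a stochastic multiplicative step only if the step improves the objective. Although the objective is concave, this safeguard destroys consistency: the algorithm can fail with three assets, and its estimation error can be arbitrarily close to the trivial bound $1$. For a Black-Scholes market observed at high frequency we obtain a complete criterion. The algorithm is asymptotically exact if and only if the simplex spanned by the volatility vectors has no obtuse dihedral angle. Equivalently, the best replication of each asset by the others must involve no short sales. Otherwise, for every drift and every length of the history, with positive probability the algorithm ends at a non-optimal single-asset portfolio. Whitening the steps restores exactness.
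\end{abstract}
\keywords{Portfolio selection; Relative utility; Exponentiated gradient; Random search; Non-obtuse simplex}
\subjclass[2020]{91G10, 90C15}
\maketitle

\section{Introduction}
We consider an investor who chooses a long-only portfolio from past returns by maximizing the empirical relative power utility. Rokhlin \cite{Rokhlin} bounded the estimation error of the exact maximizer and proved a similar bound for the stochastic version of the exponentiated gradient method \cite{Kivinen,Helmbold}. The multi-asset portfolios of that paper, however, were computed by a third method: the greedy doubly stochastic exponentiated gradient (GDSEG) algorithm. It draws a trading day and a learning rate at random, and keeps the resulting step only if the empirical utility improves. Its analysis was left for further study. We ask for which markets it finds the empirically optimal portfolio.

One may expect that it always does, since the objective is concave and only unprofitable steps are discarded. Two effects work against this. First, the acceptance test is governed by the assets with comparatively large weights. Second, an accepted step moves all the weights, according to the correlations of the returns. While the algorithm is selling a bad asset, it may therefore sell a correlated good one even faster, and never notice the loss.

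In the present paper we determine when this happens in the Black-Scholes model with a small time step. The answer does not depend on the drifts, on the risk aversion or on the length of the history. The algorithm is asymptotically exact if and only if all dihedral angles of the \emph{volatility simplex} are at most $\pi/2$. This condition holds for independent assets. It fails in one-factor markets with sufficiently spread loadings, and in every market containing a fund that closely tracks a long-only mix of the other assets. Our results concern the guarantees of the method. They do not say that the portfolios reported in \cite{Rokhlin} are wrong.

We know of no earlier convergence analysis of GDSEG, but several works are close to parts of our argument. Convergence of random search was studied in \cite{Solis}, and spurious boundary equilibria of mirror descent in \cite{Ding}. Whitelam et al.\ \cite{Whitelam} showed that greedy acceptance of small Gaussian steps produces a normalized gradient flow. For a linear objective, the flow arising here would be that of the softmax policy gradient with linear features \cite{Mei,Lin}. Lin et al.\ \cite{Lin} give examples where that method fails, an angle condition for three actions, and sufficient conditions for more actions. Our objective is strictly concave, so faces of all dimensions have to be examined. Moreover, the starting point is prescribed, and the accept-reject chain has to be controlled over an infinite horizon, where the flow approximation does not apply. Our Lyapunov function borrows the maximum margin argument of \cite{Soudry,Ji}. The relation between non-obtuse simplices and graph Laplacians is due to Fiedler \cite{Fiedler}.

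Section \ref{sec:2} describes the algorithm and the model. Section \ref{sec:3} gives non-asymptotic examples of failure. In Section \ref{sec:4} we find the high-frequency limits of the objective and of the algorithm. The main result, Theorem \ref{th:3}, is proved in Section \ref{sec:5}: sufficiency by an induction over logarithmic time scales, and necessity by constructing a region that traps the algorithm. Section \ref{sec:6} treats the whitened algorithm.

\section{Problem formulation}\label{sec:2}
Let $r_1,\dots,r_n\in(0,\infty)^d$ be i.i.d.\ return vectors. Put $r_k^*=\max_j r_k^j$ and $x_k=r_k/r_k^*$. Denote by $\Delta$ the standard simplex, with vertices $e_1,\dots,e_d$. For $\alpha\in(0,1]$ the true and the empirical relative power utilities of $\nu\in\Delta$ are
\[ U(\nu)=\mathsf E\langle\nu,x_1\rangle^\alpha,\qquad \widehat U_n(\nu)=\frac1n\sum_{k=1}^n\langle\nu,x_k\rangle^\alpha. \]
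Let $\nu^*$ and $\widehat\nu_n$ be maximizers of these functions. We have $\nabla\widehat U_n=\frac\alpha n\sum_k g_k$, where $g_k(\nu)=\langle\nu,x_k\rangle^{\alpha-1}x_k$.

The GDSEG algorithm starts from $\nu(0)=(1/d,\dots,1/d)$. Given $\nu=\nu(t)$, it draws $k\in\{1,\dots,n\}$ and $\eta\in[0,\overline\eta]$ uniformly and independently, and forms the candidate
\begin{equation}\label{cand}
\nu'_j=\frac{\nu_j\exp(\eta g_k^j(\nu))}{\sum_i\nu_i\exp(\eta g_k^i(\nu))}.
\end{equation}
It sets $\nu(t+1)=\nu'$ if $\widehat U_n(\nu')\ge\widehat U_n(\nu)+\tau$, and $\nu(t+1)=\nu$ otherwise. After $N$ consecutive rejections it stops, and we keep $\nu(t)$ constant from then on. The case $\tau=0$, $N=\infty$ is called the \emph{ideal} algorithm. The error is measured by
\[ D_n=\limsup_{t\to\infty}\ \operatorname{dist}\bigl(\nu(t),\operatorname*{arg\,max}_{\Delta}\widehat U_n\bigr). \]

Differentiation of (\ref{cand}) gives
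\begin{equation}\label{der}
\frac{d}{d\eta}\widehat U_n(\nu')=\sum_{i<j}\nu_i'\nu_j'\bigl(\partial_i\widehat U_n(\nu')-\partial_j\widehat U_n(\nu')\bigr)\bigl(g_k^i(\nu)-g_k^j(\nu)\bigr).
\end{equation}
Call $\nu$ \emph{face-optimal} for a smooth concave function $F$ if it maximizes $F$ on the smallest face of $\Delta$ containing $\nu$. This means that $\partial_jF(\nu)$ is constant on the support of $\nu$.

Almost surely, all limit points of the ideal algorithm are face-optimal for $\widehat U_n$. Indeed, at any other point the average of (\ref{der}) over $k$ is positive for $\eta=0$. Hence throughout a neighborhood of this point the utility increases by a fixed amount with probability bounded away from zero. Since $\widehat U_n$ is bounded, the neighborhood is visited finitely often, and countably many such neighborhoods suffice.

For $d=2$ it follows that $D_n=0$ for the ideal algorithm: a non-optimal vertex is worse than the nearby interior points, so it is not a limit point of an improving sequence. For $d\ge3$ the question is whether the algorithm selects the right face.

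From Section \ref{sec:4} on we use two assumptions.
\begin{assumption}\label{as:1}
For a fixed $T>0$, $h=T/n$ and a standard Wiener process $W$ in $\mathbb R^m$,
\[ \ln r_k^j=(\mu_j-|\sigma_j|^2/2)h+\langle\sigma_j,W_{kh}-W_{(k-1)h}\rangle. \]
The volatility vectors $\sigma_1,\dots,\sigma_d\in\mathbb R^m$ are affinely independent.
\end{assumption}
\begin{assumption}\label{as:2}
The numbers $\alpha\in(0,1)$ and $\overline\eta>0$ are fixed, $0\le\tau\le n^{-2}$ and $2\ln n\le N\le\infty$.
\end{assumption}
One of the assets may be cash. The values $n=11178$, $\tau=10^{-10}$, $N=10^4$, used in \cite{Rokhlin}, satisfy these inequalities.

The volatility simplex is $\operatorname{conv}\{\sigma_1,\dots,\sigma_d\}$. Let $\mathcal E$ be the linear span of the differences $\sigma_i-\sigma_j$, and let $q_j\in\mathcal E$ be the gradients of the barycentric coordinates:
\[ \langle q_j,\sigma_i-\sigma_l\rangle=\delta_{ji}-\delta_{jl},\qquad \sum_jq_j=0. \]
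Any $d-1$ of these vectors are linearly independent. Put $L_{ij}=\langle q_i,q_j\rangle$. Since the $q_j$ are inner normals to the facets, the simplex has no obtuse dihedral angle if and only if
\begin{equation}\label{nonobtuse}
L_{ij}\le0\quad\text{for all } i\ne j.
\end{equation}
The foot of the altitude from $\sigma_i$ is $\sigma_i-q_i/L_{ii}$. Its barycentric coordinates $-L_{ij}/L_{ii}$, $j\ne i$, are the weights of the fully invested portfolio of the other assets that tracks asset $i$ with the least variance. So (\ref{nonobtuse}) says that none of these portfolios has a short position.

\section{Markets with two scenarios}\label{sec:3}
We first show that the utility bound of \cite[Theorem 3]{Rokhlin} has no analog for the greedy algorithm.

\begin{theorem}\label{th:1}
Let $\alpha\in(0,1]$, $\tau\ge0$ and $N\le\infty$ be arbitrary.

{\rm(i)} Let $\overline\eta\le25$, and let the returns take the values
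\[ x=(1,\ 0.996,\ 0.996),\qquad y=(0.996,\ 0.999,\ 1) \]
with probabilities $0.49$ and $0.51$. With probability at least $1-2e^{-n/20000}$ we have $\widehat\nu_n=\nu^*=e_3$, while $\nu_3(t)\le1/3$ for all $t$.

{\rm(ii)} For any $\varepsilon\in(0,1)$ and $\overline\eta>0$ there exist $d$ and a two-point distribution of the returns such that
\[ U(\nu^*)\ge1-\varepsilon,\qquad \lim_{n\to\infty}\mathsf P\Bigl(\sup_tU(\nu(t))\le\varepsilon\Bigr)=1. \]
\end{theorem}

\emph{Proof}. (i) By Hoeffding's inequality, with the stated probability the frequency $\widehat q$ of $y$ lies in $[0.505,0.515]$. Up to a positive factor and the addition of a multiple of $\mathbf 1=(1,\dots,1)$, the vectors $x$, $y$ and $\nabla\widehat U_n(\nu)$ are $(1,0,0)$, $(0,3/4,1)$ and $(\varrho,3/4,1)$, where
\[ \varrho=\frac{1-\widehat q}{\widehat q}\left(\frac{\langle\nu,y\rangle}{\langle\nu,x\rangle}\right)^{1-\alpha},\qquad \frac{15}{16}<\frac{0.485\cdot0.996}{0.515}\le\varrho\le\frac{0.495}{0.505\cdot0.996}<1. \]
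The third partial derivative is everywhere the largest, so $\widehat\nu_n=e_3$. Taking $\widehat q=0.51$ gives $\nu^*=e_3$.

The relations $\nu_1\ge\nu_2=\nu_3$ hold initially and are preserved by steps along $x$. If they hold, a step along $y$ gives $\nu_3'/\nu_i'\le\exp(25\cdot0.004/0.996)<9/8$ for $i=1,2$. Then for all $\eta\le\overline\eta$ the derivative (\ref{der}) is at most a positive multiple of
\[ -\frac9{64}\nu_1'\nu_2'+\frac1{16}\nu_1'\nu_3'+\frac1{16}\nu_2'\nu_3'<0. \]
Thus every step along $y$ with $\eta>0$ is rejected, and the relations hold forever.

(ii) Choose $\lambda>0$ with $(3\lambda)^\alpha\le\varepsilon/16$. Let the returns be $x=(1,\lambda,\lambda)$ with probability $\varepsilon/2$, and $y=(\lambda,2\lambda,1)$ otherwise. The third asset has utility at least $1-\varepsilon$. Replace each of the first two assets by $l\ge1/\lambda$ identical copies, and write $\nu_1,\nu_2$ for the total weights of the two groups. These weights still obey (\ref{cand}). The relations $\nu_1\ge\nu_2=l\nu_3$ hold initially and are preserved by steps along $x$.

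With probability tending to $1$ the frequency of $x$ is at least $\varepsilon/4$. In this case
\[ (\partial_1\widehat U_n-\partial_2\widehat U_n)/\alpha\ge\varepsilon(1-\lambda)/4-\lambda^\alpha\ge\varepsilon/16. \]
All components of $g_k$ and $\nabla\widehat U_n/\alpha$ lie in $[0,1/\lambda]$. So for a step along $y$ the derivative (\ref{der}) is at most a positive multiple of
\[ -\frac{\varepsilon\lambda}{16}+\frac{2e^{\overline\eta/\lambda}}{\lambda l}, \]
which is negative for large $l$. The relations again hold forever, and $U(\nu(t))\le\varepsilon/2+(2\lambda+1/l)^\alpha\le\varepsilon$. \qed

In (i) the second asset is a slightly worse copy of the optimal one. Any step that buys the optimal asset also buys its copy, and is rejected for this reason.

\section{Limit dynamics in the Black-Scholes model}\label{sec:4}
Put $Z_k=h^{-1/2}(W_{kh}-W_{(k-1)h})$, and let $Z$ be a standard normal vector. The Gaussian tail bound, Markov's inequality for the fourth moment and the Borel-Cantelli lemma show that almost surely
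\begin{equation}\label{lln}
\max_{k\le n}|Z_k|=O(\sqrt{\ln n}),\qquad \frac1n\sum_{k=1}^n\varphi(Z_k)=\mathsf E\varphi(Z)+O(n^{-1/5})
\end{equation}
for any fixed continuous $\varphi$ of polynomial growth. We need only countably many $\varphi$, among them a family that determines weak convergence. Fix a path of $W$ for which (\ref{lln}) holds. In the arguments below the constants may depend on this path, and the only remaining randomness is that of the algorithm. Unconditional statements follow by dominated convergence.

We start with the objective. Put $Y_k^j=\langle\sigma_j,Z_k\rangle$, $Y_k^*=\max_jY_k^j$ and $\chi_k=(r_k^*)^{-\alpha}\langle\nu,r_k\rangle^{\alpha-1}$. Expanding both factors of $g_k^j-\chi_k=(r_k^j-1)\chi_k$, we get, uniformly in $k$ and $\nu$,
\begin{align}
g_k^j(\nu)-\chi_k&=\sqrt h\,Y_k^j+h\left(\mu_j+\frac{(Y_k^j)^2-|\sigma_j|^2}2-Y_k^j\bigl(\alpha Y_k^*+(1-\alpha)\langle\nu,Y_k\rangle\bigr)\right)\nonumber\\
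&\quad+O\bigl((h\ln n)^{3/2}\bigr).\label{exp}
\end{align}
Let $F_n=\widehat U_n/(\alpha h)$, so that $\nabla F_n=T^{-1}\sum_kg_k$. We use the seminorm
\[ [F]=\max_{\nu\in\Delta}\max_{i,j}|\partial_iF(\nu)-\partial_jF(\nu)|, \]
which dominates the oscillation of $F$ on $\Delta$. By (\ref{lln}) and (\ref{exp}), $[F_n-Q]\to0$, where
\begin{gather}
Q(\nu)=\langle\widehat\mu,\nu\rangle-\frac{1-\alpha}2\Bigl|\sum_j\nu_j\sigma_j\Bigr|^2,\label{Q}\\
\widehat\mu_j=\mu_j+\langle\sigma_j,W_T/T-\alpha\sigma_\circ\rangle,\qquad \sigma_\circ=\mathsf E\bigl(Z\max_j\langle\sigma_j,Z\rangle\bigr).\nonumber
\end{gather}
The function $Q$ is strictly concave on $\Delta$. Hence $\widehat\nu_n$ converges to its unique maximizer $\nu^Q$. The second derivatives of $F_n$ along $\Delta$ are bounded uniformly in $n$, since for $v\perp\mathbf 1$
\[ |\langle v,\nabla^2F_nv\rangle|\le C\sum_k\langle v,r_k\rangle^2\le C'|v|^2h\sum_k(1+|Z_k|^2)=O(|v|^2). \]

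Now parametrize the relative interior of $\Delta$ by $z\in\mathcal E$:
\[ \nu_j=p_j(z)=\frac{e^{\langle\sigma_j,z\rangle}}{\sum_ie^{\langle\sigma_i,z\rangle}},\qquad z=\sum_jq_j\ln\nu_j. \]
Write $\nu(t)=p(z_t)$, $f_n=F_n\circ p$ and $f=Q\circ p$. The orthogonal projection onto $\mathcal E$ is $\Pi Z=\sum_j\langle\sigma_j,Z\rangle q_j$. So, by (\ref{exp}), the candidate (\ref{cand}) corresponds to
\begin{equation}\label{step}
z'=z+\eta\sqrt h\,(\Pi Z_k+o(1)),\qquad |z'-z|=O(\sqrt{h\ln n}),
\end{equation}
uniformly in $z$, $k$ and $\eta$.

Suppose that $z$ ranges over a set, possibly depending on $n$, on which $\nabla f_n\ne0$ and, uniformly,
\begin{equation}\label{reg}
\sup_{|y-z|\le1}\|\nabla^2f_n(y)\|=O(|\nabla f_n(z)|),\qquad \tau h^{-3/2}=o(|\nabla f_n(z)|).
\end{equation}
Put $v=\nabla f_n(z)/|\nabla f_n(z)|$. After division by $\sqrt h|\nabla f_n(z)|$, the acceptance condition $f_n(z')-f_n(z)\ge\tau/(\alpha h)$ reads $\eta\langle v,Z_k\rangle+o(1)\ge0$. The empirical distribution of the $Z_k$ converges weakly to the law of $Z$ and has bounded second moments. Also, $\eta\langle v,Z\rangle\neq0$ almost surely. Passing to subsequences along which $v$ converges, we conclude that, uniformly in $z$, the acceptance probability tends to $1/2$ and, for the algorithm without the stopping rule,
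\begin{equation}\label{drift}
\mathsf E(z_{t+1}-z_t\mid z_t=z)=\sqrt h\left(\gamma\frac{\nabla f_n(z)}{|\nabla f_n(z)|}+o(1)\right),\qquad \gamma=\frac{\overline\eta}{2\sqrt{2\pi}}.
\end{equation}
Here, as in \cite{Whitelam}, we used the identity $\mathsf E\bigl(ZI_{\{\langle v,Z\rangle>0\}}\bigr)=v/\sqrt{2\pi}$.

This leads to the gradient trajectory
\begin{equation}\label{flow}
\dot\xi(s)=\nabla f(\xi(s)),\qquad \xi(0)=0.
\end{equation}
Fix $s$, and let $l(s)$ be the length of $\xi$ on $[0,s]$. If $\nabla f(0)=0$, then $l(s)=0$. Otherwise $\nabla f\ne0$ on a compact tube around $\xi([0,s])$. In this tube (\ref{reg}) holds and $\nabla f_n\to\nabla f$ uniformly.

Drop the stopping rule for a moment. For $t\le l(s)/(\gamma\sqrt h)$, and until it leaves the tube, $z_t$ satisfies the Euler scheme with step $\sqrt h$ for the Lipschitz field $\gamma\nabla f/|\nabla f|$, up to an accumulated error $o(1)$ and a martingale with variance $O(\sqrt h\ln n)$. By the inequalities of Doob and Gronwall, $z_t$ follows $\xi$ with speed $\gamma\sqrt h$, with a uniform error that tends to $0$ in probability. In the tube the probability of a rejection is at most $2/3$ for large $n$. So the probability of $N$ consecutive rejections during this period is at most $O(\sqrt n\,(2/3)^{2\ln n})+o(1)\to0$. We have proved the following.

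\begin{theorem}\label{th:2}
Let Assumptions \ref{as:1} and \ref{as:2} hold. For almost every path of $W$ and every $s\ge0$, we have $z_{t_n}\to\xi(s)$ in conditional probability, where $t_n=\lfloor l(s)/(\gamma\sqrt h)\rfloor$.
\end{theorem}

\begin{remark}
The vector $\sigma_\circ$ is the Steiner point of the volatility simplex (see \cite{Schneider}). For the ordinary power utility the term $\alpha\sigma_\circ$ in (\ref{Q}) is absent, and all our proofs are otherwise unchanged. For cash and one stock, $\sigma_\circ=\sigma/2$. As $T\to\infty$, an interior optimal weight of the stock tends to $(\mu/\sigma^2-\alpha/2)/(1-\alpha)$ for the relative utility and to $\mu/(\sigma^2(1-\alpha))$ for the ordinary one. For $\mu=0.15$, $\sigma=0.45$, $\alpha=0.2$ these values are $0.801$ and $0.926$. The simulations in \cite[Table 1]{Rokhlin} gave $0.796$ and $0.912$.
\end{remark}

\section{Exactness criterion}\label{sec:5}
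Put $\omega(s)=p(\xi(s))$ and $c_j(\nu)=\partial_jQ(\nu)-\langle\nu,\nabla Q(\nu)\rangle$. At $\nu=p(z)$ we have $\nabla f(z)=\sum_j\nu_jc_j(\nu)\sigma_j$ and $\sum_j\nu_jc_j(\nu)=0$. Taking the scalar product of (\ref{flow}) with $q_j$, we get
\begin{equation}\label{lap}
\frac d{ds}(L\ln\omega)_j=\langle q_j,\nabla f(\xi)\rangle=\omega_jc_j(\omega).
\end{equation}
Since $f$ is bounded, $\int_0^\infty|\nabla f(\xi)|^2ds<\infty$. Since $\nabla f$ is bounded and Lipschitz, $\nabla f(\xi(s))\to0$. Thus all limit points of $\omega$ are face-optimal for $Q$. There are finitely many such points, and the limit set is connected. Hence, for every $\widehat\mu$, the trajectory $\omega$ converges to a face-optimal portfolio. Under (\ref{nonobtuse}) the next lemma will identify the face.

\begin{lemma}\label{lem}
Let $A$ be a symmetric positive definite matrix with non-positive off-diagonal entries and non-negative row sums, and let $c_j$ be non-zero constants. Suppose that a $C^1$ function $\theta$ satisfies, for all $j$,
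\[ \theta_j(s)\to-\infty,\qquad (A\dot\theta(s))_j=(c_j+o(1))e^{\theta_j(s)},\qquad s\to\infty. \]
Then all $c_j$ are negative.
\end{lemma}

\emph{Proof}. We use induction on the size of $A$. Put $\rho=\sum_je^{\theta_j}$ and $B=\sum_jc_je^{\theta_j}$. Since $A^{-1}$ is positive definite and $c_j\ne0$, there are $\delta,C>0$ such that $\dot B\ge\delta\rho^2$ and $|\dot\rho|\le C\rho^2$ for large $s$. The function $B+\delta\rho/C$ is then non-decreasing and tends to $0$, so $B\le-\delta\rho/C$. The derivative $\dot B/B^2$ of $1/|B|$ is bounded below by a positive constant. Therefore $\rho=O(|B|)=O(1/s)$.

It follows that $\phi(u)=\theta(e^u)+u\mathbf 1$ is bounded above. Put
\[ \kappa=A\mathbf 1\ge0,\qquad G_j=\kappa_j+c_je^{\phi_j},\qquad V=\sum_j\bigl(\kappa_j\phi_j+c_je^{\phi_j}\bigr). \]
The functions $G$ and $G'$ are bounded, $V$ is bounded above, and
\begin{equation}\label{V}
A\phi'=G+o(1),\qquad V'=\langle G,A^{-1}G\rangle+o(1).
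\end{equation}
Hence $\liminf|G|=0$. Let $I=\{j:\kappa_j>0\}$. This set is non-empty, because $\langle\mathbf 1,A\mathbf 1\rangle>0$, and we see that $c_j<0$ for $j\in I$. Put $\overline\phi_j=\ln(\kappa_j/|c_j|)$ for $j\in I$. Whenever $|G|$ is small, $V$ is close to the constant $\sum_{j\in I}\kappa_j(\overline\phi_j-1)$.

We claim that $G\to0$. Otherwise $\limsup|G|>2a$ for some $a>0$. For each $\varepsilon\in(0,a)$ there are then arbitrarily late intervals on which $|G|\ge\varepsilon$, with equality at both ends, and on which $|G|$ reaches $2a$. By (\ref{V}), $V$ is increasing on such an interval. Since $G'$ is bounded, the increment of $V$ is at least a positive constant independent of $\varepsilon$. But the values of $V$ at the two ends become arbitrarily close as $\varepsilon\to0$. This contradiction proves the claim.

Let $J$ be the complement of $I$. If it is empty, we are done. Otherwise $\phi_I\to\overline\phi_I$, and $\phi_j\to-\infty$ for $j\in J$. The function
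\[ \widetilde\theta=\phi_J+A_{JJ}^{-1}A_{JI}(\phi_I-\overline\phi_I)=\phi_J+o(1) \]
satisfies $(A_{JJ}\widetilde\theta')_j=(A\phi')_j=(c_j+o(1))e^{\widetilde\theta_j}$, since $\kappa_j=0$ on $J$. The smaller matrix $A_{JJ}$ inherits the properties of $A$. By induction, $c_j<0$ on $J$. \qed

The next theorem is our main result.

\begin{theorem}\label{th:3}
Let Assumptions \ref{as:1} and \ref{as:2} hold, with arbitrary $\mu$ and $T$. Then $D_n\to0$ in probability if and only if the volatility simplex has no obtuse dihedral angle. More precisely:

{\rm(i)} If (\ref{nonobtuse}) holds, then $D_n\to0$ in probability. For the ideal algorithm, $\mathsf P(D_n=0)\to1$.

{\rm(ii)} Let $L_{ij}>0$ for some $j\ne i$. There is an event of positive probability, determined by $W_T$, on which
\[ \widehat\nu_n\to\nu^Q\ne e_i,\qquad \limsup_{t\to\infty}|\nu(t)-e_i|\to0 \]
in probability as $n\to\infty$. For a non-empty open set of drifts $\mu$, the probability of this event tends to $1$ as $T\to\infty$.
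\end{theorem}

\emph{Proof}. (i) Fix a face of $\Delta$ and an asset $j$ outside it. The maximizer of $Q$ on this face does not depend on $\widehat\mu_j$, so $c_j$ vanishes at this maximizer for only one value of $\widehat\mu_j$. The exceptional vectors $\widehat\mu$ thus form a null set, invariant under shifts along $\mathbf 1$. The vector $(\widehat\mu_j-\widehat\mu_1)_{j\ge2}$ has a density. Hence, almost surely, $c_j(\overline\nu)\ne0$ for every face-optimal $\overline\nu$ and every $j$ outside its support.

Let $\overline\nu=\lim\omega(s)$ have support $S$, with complement $J$. If $J$ is non-empty, put
\[ A=L_{JJ},\qquad \theta=\ln\omega_J+A^{-1}L_{JS}(\ln\omega_S-\ln\overline\nu_S)=\ln\omega_J+o(1). \]
The matrix $A$ is positive definite. By (\ref{nonobtuse}) and $L\mathbf 1=0$, it has the sign properties required in Lemma \ref{lem}. By (\ref{lap}), $(A\dot\theta)_j=(c_j(\overline\nu)+o(1))e^{\theta_j}$. So $c_j(\overline\nu)<0$ on $J$, while $c_j(\overline\nu)=0$ on $S$. These are the optimality conditions on $\Delta$, and $\overline\nu=\nu^Q$.

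The sequence $F_n(\nu(t))$ is non-decreasing and $[F_n-Q]\to0$. By Theorem \ref{th:2}, for any $s$ and $\varepsilon>0$ we have $\inf_{t\ge t_n}Q(\nu(t))\ge Q(\omega(s))-\varepsilon$ with probability tending to $1$. Since $\omega(s)\to\nu^Q$, all limit points of $\nu(t)$ lie in any given neighborhood of $\nu^Q$ with probability tending to $1$. Thus $D_n\to0$ in probability.

In a small neighborhood of $\nu^Q$, for large $n$, we have $\nu_i>0$ and $\partial_jF_n<\partial_iF_n$ for all $i\in S$, $j\in J$. A face-optimal point of $F_n$ in this neighborhood is therefore a global maximizer. By Section \ref{sec:2}, this proves the assertion about the ideal algorithm.

(ii) Let $i=1$ and $a_j=\sigma_j-\sigma_1$. Let $a_*\ne0$ be the point of $\operatorname{conv}\{a_2,\dots,a_d\}$ nearest to the origin. Then $\langle a_j,a_*\rangle\ge|a_*|^2$ for $j\ge2$. If all these were equalities, $\sigma_1+a_*$ would be the foot of the altitude from $\sigma_1$. But this foot has a negative barycentric coordinate. So, after renumbering,
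\begin{equation}\label{hidden}
\langle a_2,a_*\rangle>|a_*|^2,\qquad\text{and hence}\qquad a_*\in\operatorname{conv}\{a_3,\dots,a_d\}.
\end{equation}
On $\Delta$ the function $Q$ differs by a constant from
\[ Q_b(\nu)=\sum_{j\ge2}b_j\nu_j-\frac{1-\alpha}2\Bigl|\sum_{j\ge2}\nu_ja_j\Bigr|^2,\qquad b_j=\widehat\mu_j-\widehat\mu_1-(1-\alpha)\langle\sigma_1,a_j\rangle. \]
We will find a non-empty open set $\mathcal O\subset\{b_2>0\}$, depending only on $\alpha$ and the $\sigma_j$, such that the algorithm is attracted to $e_1$ when $b\in\mathcal O$. This is enough. The inequality $b_2>0$ implies $\nu^Q\ne e_1$. The vector $b$ is Gaussian with the non-degenerate covariance matrix $(\langle a_j,a_l\rangle/T)$, and its mean can be placed anywhere by the choice of $\mu$, independently of $T$.

\emph{A reference objective}. First let $b=0$. Put $v=\sum_j\nu_ja_j$ and $M=\sum_{j=1}^d\nu_j(a_j-v)(a_j-v)^\top$. Then $\nabla f=-(1-\alpha)Mv$ and $\nabla\ln p_1=-v$, so
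\[ \frac d{ds}\ln\omega_1=(1-\alpha)\langle v,Mv\rangle\ge0. \]
The limit of $\omega$ is thus optimal on a face containing $e_1$. As $e_1$ is the unique maximizer of $Q_0$, the limit is $e_1$.

In particular, at some time $Q_b(\omega(s))$ exceeds the maximum of $Q_b$ over the facet $\{\nu_1=0\}$. By continuous dependence on $b$, this remains true for $b^0=(0,-\beta,\dots,-\beta)$ with a small $\beta>0$, which we fix. The vertex $e_1$ is still the unique maximizer, so $\omega(s)\to e_1$ for $b=b^0$ as well.

\emph{A Lyapunov function}. Put $w_j=e^{\langle a_j,z\rangle}=\nu_j/\nu_1$, $\rho=\sum_{j\ge3}w_j$ and $w=w_2+\rho$. For any smooth $F$,
\[ \nabla(F\circ p)=\sum_{j\ge2}\nu_j\bigl(\partial_jF-\langle\nu,\nabla F\rangle\bigr)a_j. \]
Together with the bound on the second derivatives of $F_n$, this gives
\begin{equation}\label{pert}
|F(e_1)-F\circ p|+|\nabla(F\circ p)|\le C[F]\,w,\qquad \|\nabla^2f_n\|\le Cw.
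\end{equation}
For $b=b^0$ and $w\to0$ we have $c_j=-\beta+O(w)$ for $j\ge3$, and $c_2=-(1-\alpha)|a_2|^2w_2+O(\rho+w_2^2)$. Therefore $f^0=Q_{b^0}\circ p$ satisfies
\begin{equation}\label{asym}
f^0=-\Psi\cdot(1+o(1)),\qquad \nabla f^0=-\Psi\cdot(X+o(1)),\qquad w\to0,
\end{equation}
where
\[ \Psi=\beta\rho+\frac{1-\alpha}2|a_2|^2w_2^2,\qquad X=\frac{\nabla\Psi}{\Psi}. \]

The vector $X$ is a convex combination of the vectors $y\in\{2a_2,a_3,\dots,a_d\}$, with weights proportional to fixed positive multiples of $e^{\langle y,z\rangle}$. Put $\ell(z)=-\langle a_*,z\rangle/|a_*|$, and let $z^\perp$ be the component of $z$ orthogonal to $a_*$. Then $\ell(X)\le-|a_*|$. By the boundedness of $xe^{-x}$ on $[0,\infty)$ and by (\ref{hidden}),
\[ \langle X,z\rangle\ge\max_y\langle y,z\rangle-C_0\ge\langle a_*,z\rangle-C_0=-|a_*|\ell(z)-C_0. \]
Consequently $\langle X,z^\perp\rangle=\langle X,z\rangle-\ell(X)\ell(z)\ge-C_0$ if $\ell(z)\ge0$. For such $z$ the function
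\[ \Lambda(z)=\sqrt{R^2+|z^\perp|^2}-\varepsilon\ell(z),\qquad R\ge\frac{2C_0}{\varepsilon|a_*|}, \]
satisfies
\begin{equation}\label{lyap}
\langle\nabla\Lambda,X\rangle\ge-C_0/R+\varepsilon|a_*|\ge\varepsilon|a_*|/2.
\end{equation}
Note that $|\nabla\Lambda|\le1+\varepsilon$ and $\|\nabla^2\Lambda\|\le1/R$. By (\ref{hidden}) we also have, for all $z$,
\begin{equation}\label{ell}
e^{-|a_*|\ell(z)}=e^{\langle a_*,z\rangle}\le\rho\le w.
\end{equation}

Consider the regions $K=\{\Lambda\le0\}$ and $K^+=\{\Lambda\le\varepsilon\ell\}\supset K$. On $K^+$ we have $|z^\perp|\le2\varepsilon\ell(z)$ and $\ell(z)\ge R/(2\varepsilon)$. Since $\ell(a_j)\le-|a_*|$ for $j\ge2$ and $\ell(a_2-a_*)<0$, we can fix $\varepsilon$ so small that, whatever $R$ is,
\[ \langle a_j,z\rangle\le-|a_*|\ell(z)/2\quad(j\ge2),\qquad \langle a_2-a_*,z\rangle\le0,\qquad z\in K^+. \]
The first inequality shows that $\sup_{K^+}w\to0$ as $R\to\infty$. The second, with (\ref{ell}), gives $w_2\le\rho$, so that $\Psi\ge\beta w/2$ on $K^+$.

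Now fix a large $R$. Since $|a_*|\le|X|\le C$, it follows from (\ref{pert})--(\ref{lyap}) that there is $\delta>0$ with the following property. If $[F-Q_{b^0}]<\delta$, then on $K^+$
\begin{equation}\label{trap}
F(e_1)-F\circ p\ge\delta w,\quad |\nabla(F\circ p)|\ge\delta w,\quad \langle\nabla\Lambda,\nabla(F\circ p)\rangle\le-\delta|\nabla(F\circ p)|.
\end{equation}

For $F=Q_{b^0}$ the last inequality holds wherever $w$ is small enough, also outside $K^+$, by (\ref{asym})--(\ref{ell}). Along the trajectory for $b^0$ we have $w\to0$. So this trajectory has infinite length, and $\Lambda(\xi(s))\to-\infty$. Hence for all $b$ in an open neighborhood of $b^0$ the trajectory reaches $\{\Lambda<-2\}$, and $[Q_b-Q_{b^0}]<\delta$. Let $\mathcal O$ be the part of this neighborhood where $b_2>0$. For $b\in\mathcal O$ the trajectory stays in $\{\Lambda<-2\}$ by (\ref{trap}). As $\nabla f(\xi(s))\to0$, (\ref{trap}) also gives $\omega(s)\to e_1$.

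\emph{The algorithm stays in the trap}. Fix a path of $W$ with $b\in\mathcal O$. For large $n$, (\ref{trap}) applies to $F_n$. The gap $\Gamma_t=F_n(e_1)-f_n(z_t)$ is non-increasing. Given $\varepsilon'>0$, Theorem \ref{th:2} provides times $t_n$ such that $\Lambda(z_{t_n})\le-1$ and $\Gamma_{t_n}\le\varepsilon'$ with probability tending to $1$. It suffices to show that afterwards $z_t$ remains in $K^+$ with probability tending to $1$, for then $w\le\varepsilon'/\delta$ at all later times. Here the stopping rule can be dropped, since it only freezes the sequence.

Put $\Gamma^*=\tau h^{-3/2}(\ln n)^{1/4}$. Let $t'$ be the first time $t\ge t_n$ at which $z_t\notin K$ or $\Gamma_t\le\Gamma^*$. Before $t'$ the conditions (\ref{reg}) hold, by (\ref{pert}), (\ref{trap}) and the fact that $w$ varies by a bounded factor on a unit ball. By (\ref{step}), (\ref{drift}) and (\ref{trap}), the increments of $\Lambda(z_t)$ are $O(\sqrt{h\ln n})$, and their conditional means are at most $-\gamma\delta\sqrt h/2$. So for any fixed $\lambda>0$ and large $n$ the process $e^{\lambda\Lambda(z_t)}$, stopped at $t'$, is a supermartingale. The probability that $t'<\infty$ and $z_{t'}\notin K$ is at most $e^{-\lambda}$, and $\lambda$ is arbitrary.

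It remains to consider the case $t'<\infty$, $z_{t'}\in K$. By (\ref{trap}), at this time $0<\delta w\le\Gamma^*=O(n^{-1/3})$. In particular, $\tau>0$. By (\ref{ell}), $\ell(z_{t'})$ is at least a constant multiple of $\ln n$. Since $\Lambda-\varepsilon\ell$ is Lipschitz, so is the distance from $z_{t'}$ to the complement of $K^+$.

Each accepted step reduces the gap by at least $\tau/(\alpha h)$, and the gap is positive on $K^+$. Hence at most
\[ \alpha h\Gamma^*/\tau+1=O\bigl(h^{-1/2}(\ln n)^{1/4}\bigr) \]
further steps are accepted up to and including an exit from $K^+$. By (\ref{step}) their total length is $O((\ln n)^{3/4})$. For large $n$ an exit is therefore impossible. \qed

\begin{remark}
If the $\sigma_j$ are pairwise orthogonal, the tracking portfolios have non-negative weights, and (\ref{nonobtuse}) holds. When cash is among $d\ge3$ such assets, some dihedral angles equal $\pi/2$. It is this boundary case that requires the induction in Lemma \ref{lem}.

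Now add to any market a fund with volatility vector $\sum_j\lambda_j\sigma_j+\zeta$, where $\lambda\in\Delta$ has at least two positive components and $\zeta\ne0$ is orthogonal to all $\sigma_j$. Then $q_j$ is replaced by $q_j-\lambda_j\zeta/|\zeta|^2$, and $L_{ij}$ by $L_{ij}+\lambda_i\lambda_j/|\zeta|^2$. So (\ref{nonobtuse}) fails if the tracking error $|\zeta|$ is small.
\end{remark}

\begin{remark}
Let $\sigma$ be the matrix with rows $\sigma_j$, and let $H$ be the orthogonal projection of $\mathbb R^d$ onto $\mathbf 1^\perp$. Then $L$ is the pseudoinverse of $\Sigma=H\sigma\sigma^\top H$, so (\ref{nonobtuse}) can be read off the covariance matrix. In a one-factor model with loadings $\beta_j$, mean loading $\overline\beta$ and a common idiosyncratic volatility $\varsigma>0$, the Sherman-Morrison formula turns (\ref{nonobtuse}) into
\[ (\max_j\beta_j-\overline\beta)(\overline\beta-\min_j\beta_j)\le\frac1d\sum_j(\beta_j-\overline\beta)^2+\frac{\varsigma^2}d. \]
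This fails, for instance, for $d=19$, $\varsigma=0.25$ and loadings equally spaced from $0.08$ to $0.24$.
\end{remark}

\section{Whitened algorithm}\label{sec:6}
Theorem \ref{th:3} suggests a remedy: change the geometry of the steps and keep the objective. Put
\[ \Sigma_n=\frac1T\sum_{k=1}^n(H\ln r_k)(H\ln r_k)^\top, \]
and let $M_n$ be the square root of the pseudoinverse of $\Sigma_n$. The whitened algorithm uses $M_ng_k$ instead of $g_k$ in (\ref{cand}).

By (\ref{lln}), $\Sigma_n=\Sigma+O(n^{-1/5})$. Both matrices annihilate $\mathbf 1$, and $\Sigma$ is invertible on $\mathbf 1^\perp$. Hence $M_n=L^{1/2}+O(n^{-1/5})$ and $M_n\mathbf 1=0$. From (\ref{exp}) we get
\[ M_ng_k=\sqrt h\,\bigl(L^{1/2}\sigma Z_k+o(1)\bigr) \]
uniformly in $k$ and $\nu$. The rows $\widetilde\sigma_j$ of $L^{1/2}\sigma$ have the Gram matrix $L^{1/2}\Sigma L^{1/2}=H$. They are the vertices of a regular simplex, which has no obtuse dihedral angle.

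Define $\mathcal E$, $q_j$ and $p$ through the $\widetilde\sigma_j$. Then (\ref{step}) holds again, while $F_n$ and $Q$ are unchanged. The proofs of Theorem \ref{th:2} and Theorem \ref{th:3}(i) used no relation between $Q$ and the vectors that define $p$. We arrive at the following result.

\begin{theorem}\label{th:4}
Under Assumptions \ref{as:1} and \ref{as:2}, the whitened algorithm satisfies $D_n\to0$ in probability for every volatility simplex. Its ideal version satisfies $\mathsf P(D_n=0)\to1$.
\end{theorem}

\section{Conclusion}
We have determined the Black-Scholes markets in which the GDSEG algorithm finds the empirically optimal portfolio in the high-frequency limit. They are exactly the markets whose volatility simplex has no obtuse dihedral angle. In all other markets a profitable asset can stay hidden behind unprofitable ones forever, and whitening removes this effect. For general i.i.d.\ returns the original algorithm admits no estimation error bound that vanishes as the sample grows.

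Several questions remain open.
\begin{itemize}
\item Theorem \ref{th:3}(ii) gives no explicit lower bound for the probability of failure at a given drift. It would be useful to know its behavior in factor models as $d$ grows.
\item Formula (\ref{drift}) relies on the rotational symmetry of the normal law. For returns with jumps or skewness, a criterion may involve more than the covariance matrix.
\item Theorems \ref{th:3} and \ref{th:4} are asymptotic. We do not know how small the time step must be for a given market.
\end{itemize}

\end{document}
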